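\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\e}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\W}{W^{-\alpha,p}}
\newcommand{\cW}{\mathcal W^{-\alpha,p}}
\newcommand{\sW}{\mathscr W^{-\alpha,p}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title[Sharp Convergence of Empirical Measures]{Sharp Convergence of Empirical Measures in $W^{-\alpha,p}$, Uniformly in All Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu_N$ be the empirical measure of $N$ independent samples from an arbitrary probability measure $\mu$ on $\R^d$. We show that with probability at least $1-e^{-2\lambda^2}$,
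\[
\norm{\mu_N-\mu}_{\W}\le\bigl(110\,N^{-\min\{1/2,\,1-1/p\}}+2^{1/p}\lambda N^{-1/2}\bigr)\norm{\delta_0}_{\W}
\]
simultaneously in all the spaces $\W$ that contain $\delta_0$. The same event controls all Gaussian regularizations. The first term is optimal up to an absolute constant, and the coefficient $2^{1/p}$ is exactly optimal. For $p\ge2$ this removes the dependence on both $d$ and $p$ from a tail bound of Iyer and Venkatraman, and for $p<2$ it corrects their rate. For $p\ge2$ we also determine exactly how much regularization is needed when $\delta_0\notin\W$.
\end{abstract}
\maketitle

\section{Introduction.}

\subsection{Main Results}
Draw independent points $X_1,\dots,X_N$ from a probability measure $\mu$ on $\R^d$, and put
\[
\mu_N=\frac1N\sum_{i=1}^N\delta_{X_i}.
\]
We measure $\mu_N-\mu$ in the negative Sobolev space $\W$, with the heat kernel norm used by Iyer and Venkatraman~\cite{IV} and recalled in Section~\ref{s:main}. Write $\varPhi_t$ for the heat kernel, with $\varPhi_0=\delta_0$, and set $u^\e=u*\varPhi_\e$. For $p\in(1,\infty)$ let
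\[
q=\frac p{p-1},\qquad \beta=\beta(p)=\min\Bigl\{\frac12,\frac1q\Bigr\}.
\]
We call $(p,\alpha,\e)$ \emph{admissible} if $p\in(1,\infty)$, $\alpha>0$, and either $\e>0$, or $\e=0$ and $\alpha>d/q$. For these triples $\norm{\varPhi_\e}_{\W}$ is finite. The main result of~\cite{IV} (Theorem~2.1 there) asserts that
\begin{gather}
\label{e:IVmoment}
\bigl(\E\norm{\mu_N^\e-\mu^\e}_{\W}^p\bigr)^{1/p}\le\frac{Cd^{1/p}\sqrt p}{\sqrt N}\norm{\varPhi_\e}_{\W},\\
\label{e:IVtail}
\P\bigl(\norm{\mu_N^\e-\mu^\e}_{\W}>\lambda\bigr)\le2\exp\biggl(\frac{-N\lambda^2}{Cd^{2/p}p\,\norm{\varPhi_\e}_{\W}^2}\biggr).
\end{gather}
Our main theorem replaces these by an estimate with absolute constants, which holds for all the norms at once.

\begin{theorem}\label{t:upper}
Let $d,N\in\N$, let $\mu$ be a probability measure on $\R^d$, and let $\lambda>0$. With probability at least $1-e^{-2\lambda^2}$, the inequality
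\begin{equation}\label{e:upper}
\norm{\mu_N^\e-\mu^\e}_{\W}\le\biggl(\frac{110}{N^{\beta(p)}}+\frac{2^{1/p}\lambda}{\sqrt N}\biggr)\norm{\varPhi_\e}_{\W}
\end{equation}
holds simultaneously for all admissible $(p,\alpha,\e)$.
\end{theorem}

In particular, for $p\ge2$ the whole factor $d^{2/p}p$ can be deleted from~\eqref{e:IVtail}. Moreover, $p$, $\alpha$ and $\e$ may be chosen after looking at the sample. The next result shows that Theorem~\ref{t:upper} is sharp for each choice of the parameters.

\begin{theorem}\label{t:sharp}
Fix $d\in\N$ and an admissible triple $(p,\alpha,\e)$.
\begin{enumerate}
\item For $N\in\N$ and $r\in[1,\infty)$ let $\Lambda=\min\{1,\,N^{-1/q}+\sqrt{r/N}\}$. Then
\begin{equation}\label{e:twosided}
\frac{\Lambda}{40}\le\sup_\mu\frac{\bigl(\E\norm{\mu_N^\e-\mu^\e}_{\W}^r\bigr)^{1/r}}{\norm{\varPhi_\e}_{\W}}\le C\Lambda,
\end{equation}
where $C$ is an absolute constant.
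\item Replace $110$ and $2^{1/p}$ in~\eqref{e:upper} by numbers $A,b\ge0$. If the resulting inequality, for this one triple, has probability at least $1-e^{-2\lambda^2}$ for all $\mu$, $N$ and $\lambda$, then $b\ge2^{1/p}$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $p\ge2$, the case $r=p$ of~\eqref{e:twosided} gives~\eqref{e:IVmoment} without $d^{1/p}$. It also shows that the factor $\sqrt p$, which is omitted in \cite[Theorem~1.1]{IV}, is needed for the $p$-th moment. This factor is due to the order of the moment and not to the norm.
\end{remark}

\begin{remark}\label{r:false}
For $1<p<2$ both~\eqref{e:IVmoment} and~\eqref{e:IVtail} are false. Indeed, $1/q<1/2$ in this range, and in Section~\ref{s:lower} we construct for each $N$ a measure such that $\norm{\mu_N^\e-\mu^\e}_{\W}\ge\frac12N^{-1/q}\norm{\varPhi_\e}_{\W}$ almost surely. The error is in \cite[Lemma~3.2]{IV}. Take $\mu=\theta\delta_{e_1}+(1-\theta)\delta_{Re_1}$ with $R^d=1/\theta$. That lemma bounds the subgaussian norm of $\varPhi_t(X_1)$ by $C\varPhi_t(0)\exp(-\theta^{-2/d}/(4t))$. But this norm is at least $\varPhi_t(e_1)/\sqrt{\ln(1+1/\theta)}$, which is larger when $\theta$ is small. Our proofs do not use the estimates of~\cite{IV}.
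\end{remark}

When $\alpha\le d/q$ the norm $\norm{\varPhi_\e}_{\W}$ diverges as $\e\to0$, while $\norm{\mu^\e}_{\W}$ stays bounded if $\mu\in\W$. This is the setting of \cite[Theorem~1.2]{IV}. For $p>2$ the gap between these two norms improves the rate by a power.

\begin{theorem}\label{t:reg}
Let $(p,\alpha,\e)$ be admissible with $p\ge2$, and let $D=\norm{\varPhi_\e}_{\W}$. For all $d$, $\mu$ and $N$,
\begin{equation}\label{e:reg}
\frac{D-\norm{\mu^\e}_{\W}}{2N^{1/q}}
\le\bigl(\E\norm{\mu_N^\e-\mu^\e}_{\W}^p\bigr)^{1/p}
\le\frac{24pD}{N^{1/q}}+5\sqrt{\frac pN}\,D^{q/2}\norm{\mu^\e}_{\W}^{1-q/2}.
\end{equation}
Consequently, if $\mu\in\W$ and $0<\e_N\to0$, then
\begin{equation}\label{e:iff}
\E\norm{\mu_N^{\e_N}-\mu}_{\W}^p\to0
\quad\text{if and only if}\quad
\norm{\varPhi_{\e_N}}_{\W}^q=o(N).
\end{equation}
\end{theorem}

By comparison, \eqref{e:IVmoment} yields convergence only if $\norm{\varPhi_{\e_N}}_{\W}^2=o(N)$. The last term in~\eqref{e:reg} is also sharp, up to its constant (Remark~\ref{r:regsharp}).

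\subsection{Motivation and literature review}
In Wasserstein distance the empirical measure typically converges at the rate $N^{-1/d}$; see~\cite{FG,WB}. Weaker norms can give rates whose exponent does not involve $d$. For the duals of Besov spaces this is part of the theory of Donsker classes, where it is known that the rate $N^{-1/2}$ requires tail conditions on $\mu$ in the range corresponding to our $p<2$ (see Nickl~\cite{Nic}). Iyer and Venkatraman~\cite{IV} sought nonasymptotic bounds that hold for every $\mu$ and are normalized by the norm of a point mass. We take this formulation from them, as well as the use of bounded differences. For $p=2$ they computed the second moment exactly and obtained a dimension free tail bound.

Some improvements of~\cite{IV} already follow from general results on independent sums, since $\W$ embeds isometrically in an $L^p$ space. Fix one admissible triple. For $p\ge2$, Pinelis' inequality~\cite{Pin} gives~\eqref{e:IVtail} with $p-1$ in place of $d^{2/p}p$. For $p<2$, the von Bahr--Esseen inequality~\cite{vBE} gives an upper bound of order $N^{-1/q}$, and Gaussian deviations from it appear in Goldenshluger and Lepski \cite[Corollary~2]{GL}. The paper~\cite{GL} also has bounds that are uniform over families of kernels, for a fixed $p$, at a cost depending on the entropy of the family.

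Theorem~\ref{t:upper} goes beyond these results in two ways: nothing grows with $p$, and uniformity over the whole parameter range costs nothing. The first property fails for general unit vectors of $L^p$. If one samples uniformly from a very large set of Rademacher functions, then the error of the average of $N\ge p$ samples is typically of order $\sqrt{p/N}$. One must therefore use the heat kernel itself.

We do so through a deterministic inequality (Theorem~\ref{t:compare}) that bounds all the normalized $\W$ norms by a single $L^2$ quantity. For $p\ge2$ it is a dimension free inequality of the type of Franke's embedding~\cite{Fra}. Its starting point is the sharp Young inequality of Beckner~\cite{Bec} and Brascamp and Lieb~\cite{BL}. For integer $\alpha$ we also use decreasing rearrangements, as Vyb\'{\i}ral~\cite{Vyb} did for Franke's embedding, but dyadic scales have to be replaced by scales adapted to $d$ and $p$. The $L^2$ quantity is a supremum of maximum mean discrepancies. Such suprema were estimated through Rademacher chaos by Sriperumbudur \cite[Theorem~3.3]{Sri}, with a method that Ying and Campbell~\cite{YC} developed for kernel learning.

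Finally, Theorem~\ref{t:reg} is related to the standard use of Rosenthal's inequality in density estimation, as in \cite[Section~3.1]{GL}. There the variance term is estimated through norms of a density. Here it is estimated by $\norm{\mu^\e}_{\W}$ alone, with no dependence on $d$.

\subsection*{Plan of this paper}
Section~\ref{s:main} states the deterministic inequality and derives Theorem~\ref{t:upper} from it. The inequality is proved for noninteger $\alpha$ in Section~\ref{s:calW} and for integer $\alpha$ in Section~\ref{s:scrW}. Section~\ref{s:chaos} estimates the $L^2$ quantity. Sections~\ref{s:lower} and~\ref{s:reg} contain the proofs of Theorems~\ref{t:sharp} and~\ref{t:reg}.

\section{Main estimates and proof of Theorem~\ref{t:upper}.}\label{s:main}

Let $\varPhi_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/(4t)}$. Following \cite{IV} and \cite[Appendix~D]{AKM}, set
\begin{align*}
\norm{u}_{\cW}&=\Bigl(\int_0^1t^{\frac{\alpha p}2-1}\norm{u*\varPhi_t}_{L^p}^p\,dt\Bigr)^{1/p},\\
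\norm{u}_{\sW}&=\Bigl(\int_{\R^d}\Bigl(\int_0^1t^{\alpha-1}|u*\varPhi_t|^2\,dt\Bigr)^{p/2}dx\Bigr)^{1/p}.
\end{align*}
The norm of $\W$ is the first of these if $\alpha\notin\N$ and the second if $\alpha\in\N$. All our proofs work for either norm and every $\alpha>0$. For a finite signed measure $u$, the semigroup property gives
\begin{equation}\label{e:bochner}
\norm{u^\e}_{\W}=\norm{u*F}_{L^p(\R^d;E)},\qquad F(x)=\bigl(\varPhi_{t+\e}(x)\bigr)_{0<t<1},
\end{equation}
where $E=L^p(t^{\alpha p/2-1}dt)$ or $E=L^2(t^{\alpha-1}dt)$. In particular $\norm{u^\e}_{\W}\le\norm u_{\TV}\norm{\varPhi_\e}_{\W}$, where $\norm u_{\TV}=|u|(\R^d)$.

Let $\mathcal R$ be the set of nonnegative functions in $L^2(\R^d)$ that are nonincreasing functions of $|x|$. We define the \emph{radial discrepancy} of $u$ by
\[
[u]=\sup\bigl\{\norm{u*f}_{L^2}: f\in\mathcal R,\ \norm f_{L^2}\le1\bigr\}.
\]
This is a norm on finite signed measures, and $[u]\le\norm u_{\TV}$. It controls all the Sobolev norms.

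\begin{theorem}\label{t:compare}
For every finite signed measure $u$ on $\R^d$ and every admissible $(p,\alpha,\e)$,
\begin{equation}\label{e:compare}
\norm{u^\e}_{\W}\le9\,\norm u_{\TV}^{1-2\beta}\,[u]^{2\beta}\,\norm{\varPhi_\e}_{\W}.
\end{equation}
\end{theorem}

When $p\ge2$ we have $2\beta=1$, and the total variation does not appear. The probabilistic input is the following estimate.

\begin{proposition}\label{p:chaos}
For all $d$, $\mu$ and $N$ we have $\E\bigl([\mu_N-\mu]^2\bigr)\le112/N$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Define
\[
Y=\sup_{(p,\alpha,\e)}2^{-1/p}\biggl(\frac{\norm{\mu_N^\e-\mu^\e}_{\W}}{\norm{\varPhi_\e}_{\W}}-\frac{108}{N^{\beta(p)}}\biggr),
\]
where the supremum is over admissible triples. This is a bounded function of $(X_1,\dots,X_N)$. It is lower semicontinuous by Fatou's lemma, and hence measurable.

We first bound the effect of changing one sample. If $|x-y|\le|x-y'|$, then $|\varPhi_t(x-y)-\varPhi_t(x-y')|\le\varPhi_t(x-y)$ for every $t>0$. Therefore, for all $x,y,y'$,
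\[
\norm{F(x-y)-F(x-y')}_E^p\le\norm{F(x-y)}_E^p+\norm{F(x-y')}_E^p.
\]
Integrating in $x$ gives $\norm{(\delta_y-\delta_{y'})^\e}_{\W}\le2^{1/p}\norm{\varPhi_\e}_{\W}$. Thus changing one sample changes $Y$ by at most $1/N$. McDiarmid's inequality~\cite{McD} now gives, for $s>0$,
\begin{equation}\label{e:mcd}
\P(Y\ge\E Y+s)\le e^{-2Ns^2},\qquad\P(Y\le\E Y-s)\le e^{-2Ns^2}.
\end{equation}

By Proposition~\ref{p:chaos} and Markov's inequality, the event $[\mu_N-\mu]\le12/\sqrt N$ has probability at least $2/9$. On this event Theorem~\ref{t:compare} gives $Y\le0$, because $\norm{\mu_N-\mu}_{\TV}\le2$ and $9\cdot2^{1-2\beta}12^{2\beta}\le108$. Since $2/9>e^{-2}$, the second inequality in~\eqref{e:mcd} forces $\E Y\le1/\sqrt N$. The first one then shows that $Y\le(1+\lambda)/\sqrt N$ with probability at least $1-e^{-2\lambda^2}$. This implies~\eqref{e:upper}, since $2^{1/p}N^{-1/2}\le2N^{-\beta}$.
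\end{proof}

\section{Comparison in $\cW$.}\label{s:calW}

The following statement contains Theorem~\ref{t:compare} for $\alpha\notin\N$. In this section and the next, $u$ is a nonzero finite signed measure.

\begin{proposition}\label{p:calW}
Inequality~\eqref{e:compare} holds for the norm of $\cW$. The constant $9$ may be replaced by $1$ if $p\ge2$, and by $5/4$ if $p<2$.
\end{proposition}

We compare the norms one scale at a time. For $p\ge2$, the normalized $L^p$ norm at time $t$ is bounded, without any loss, by the normalized $L^2$ norm at a suitable earlier time.

\begin{lemma}\label{l:young}
If $2\le p<\infty$ and $t>0$, then
\[
\frac{\norm{u*\varPhi_t}_{L^p}}{\norm{\varPhi_t}_{L^p}}\le\frac{\norm{u*\varPhi_{qt/2}}_{L^2}}{\norm{\varPhi_{qt/2}}_{L^2}}\le[u].
\]
\end{lemma}

For $p<2$ we interpolate between $L^1$ and $L^2$. We state the result for square functions, so that it can also be used in Section~\ref{s:scrW}.

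\begin{lemma}\label{l:interp}
Let $1<p<2$, let $w$ be a nonzero finite measure on $(0,\infty)$, and set
\[
U(x)=\Bigl(\int|u*\varPhi_t(x)|^2\,w(dt)\Bigr)^{1/2},\qquad
S(x)=\Bigl(\int\varPhi_t(x)^2\,w(dt)\Bigr)^{1/2}.
\]
Then $\norm U_{L^p}\le\frac54\norm u_{\TV}^{1-2/q}[u]^{2/q}\norm S_{L^p}$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{p:calW}]
Bound $\norm{u*\varPhi_{t+\e}}_{L^p}$ by Lemma~\ref{l:young} if $p\ge2$, and by Lemma~\ref{l:interp} with $w=\delta_{t+\e}$ if $p<2$. Raise the result to the power $p$ and integrate against $t^{\alpha p/2-1}\,dt$ over $(0,1)$.
\end{proof}

\subsection{The sharp Young inequality (Lemma~\ref{l:young})}

\begin{proof}[Proof of Lemma~\ref{l:young}]
The second inequality holds because $\varPhi_{qt/2}\in\mathcal R$. For the first we may assume $p>2$. For $m\in(1,\infty)$ let $m'$ be its conjugate exponent, and put $A_m=(m^{1/m}/(m')^{1/m'})^{1/2}$. A Gaussian integral gives
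\begin{equation}\label{e:gaussnorm}
\norm{\varPhi_{\tau/m'}}_{L^m}=(4\pi\tau)^{-d/(2m')}A_m^{-d}\qquad\text{for all }\tau>0.
\end{equation}
Now choose $m$ so that $1/2+1/m'=1/q$. The sharp Young inequality~\cite{Bec,BL} states that
\[
\norm{f*g}_{L^p}\le(A_2A_m/A_p)^d\,\norm f_{L^2}\norm g_{L^m}.
\]
Take $\tau=qt$, $f=u*\varPhi_{\tau/2}$ and $g=\varPhi_{\tau/m'}$, so that $f*g=u*\varPhi_t$. Using~\eqref{e:gaussnorm} for the three exponents $2$, $m$ and $p$, we find
\[
(A_2A_m/A_p)^d\,\norm g_{L^m}=\frac{\norm{\varPhi_t}_{L^p}}{\norm{\varPhi_{\tau/2}}_{L^2}},
\]
and the lemma follows.
\end{proof}

\subsection{Interpolation within $\mathcal R$ (Lemma~\ref{l:interp})}

The $L^2$ bound is available only for functions in $\mathcal R$. We therefore use the classical method of interpolation by truncation, which preserves this class.

\begin{proof}[Proof of Lemma~\ref{l:interp}]
Write $A=\norm u_{\TV}$ and $B=[u]$, and let $|\cdot|_w$ be the norm of $L^2(w)$. For $\lambda>0$ let $\Psi_\lambda(z)=z^2/2$ if $0\le z\le\lambda$, and $\Psi_\lambda(z)=\lambda z-\lambda^2/2$ if $z>\lambda$. This function is increasing, $\lambda$-Lipschitz and at most $z^2/2$. Hence, for nonnegative $z,z_1,z_2$,
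\begin{equation}\label{e:huber}
z\le z_1+z_2\quad\Longrightarrow\quad\Psi_\lambda(z)\le\lambda z_1+z_2^2/2.
\end{equation}
Direct integration shows that
\begin{equation}\label{e:power}
z^p=c_p\int_0^\infty\Psi_\lambda(z)\lambda^{p-3}\,d\lambda,\qquad c_p=p(p-1)(2-p).
\end{equation}

Fix $\lambda$ and put $\ell=\lambda A/B^2$. The function $S$ is strictly decreasing in $|x|$. Since $\sup_t\varPhi_t(x)\le C_d|x|^{-d}$, it is continuous away from the origin and vanishes at infinity. If $\ell<S(0)$, choose $R>0$ such that $S(Re_1)=\ell$. Otherwise let $R=0$. Set
\[
h_t=\min\{\varPhi_t,\varPhi_t(Re_1)\}\in\mathcal R,\qquad g_t=\varPhi_t-h_t.
\]
Then $|h(x)|_w=\min\{S(x),\ell\}$ and $|g(x)|_w\le S(x)\mathbf 1_{\{S(x)>\ell\}}$. Minkowski's inequality and the definition of $[u]$ give
\[
\int|u*g|_w\,dx\le A\int|g|_w\,dx,\qquad\int|u*h|_w^2\,dx\le B^2\int|h|_w^2\,dx.
\]
As $U\le|u*g|_w+|u*h|_w$, we obtain from~\eqref{e:huber} that
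\begin{align*}
\int\Psi_\lambda(U)\,dx
&\le B^2\int\Bigl(\ell S\mathbf 1_{\{S>\ell\}}+\tfrac12\min\{S,\ell\}^2\Bigr)dx\\
&=B^2\int\Bigl(\Psi_\ell(S)+\ell^2\mathbf 1_{\{S>\ell\}}\Bigr)dx.
\end{align*}
Multiply by $c_p\lambda^{p-3}$, integrate in $\lambda$, and use~\eqref{e:power}. This yields
\[
\int U^p\,dx\le A^{2-p}B^{2p-2}\bigl(1+(p-1)(2-p)\bigr)\int S^p\,dx.
\]
Since $(p-1)(2-p)\le1/4$, taking $p$-th roots completes the proof.
\end{proof}

\section{Comparison in $\sW$.}\label{s:scrW}

To finish the proof of Theorem~\ref{t:compare} we need the corresponding statement for the second norm.

\begin{proposition}\label{p:scrW}
Inequality~\eqref{e:compare} holds for the norm of $\sW$.
\end{proposition}

Here the scales are combined before integrating in $x$, so Lemma~\ref{l:young} cannot simply be integrated. Nor does Minkowski's inequality suffice: for $p>2$ and $\alpha=d/q$ it loses a factor of order $|\ln\e|^{1/2-1/p}$. We use instead that Lemma~\ref{l:young} holds for all exponents at once. The next lemma says that if functions are dominated by Gaussians in every Lebesgue norm, then their mixtures are dominated by the corresponding Gaussian mixtures.

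\begin{lemma}\label{l:mix}
For $a>0$ let $\gamma_a(x)=e^{-\pi a|x|^2}$ on $\R^d$. Suppose that $g_a(x)\ge0$ is jointly measurable, and that
\begin{equation}\label{e:dominate}
\norm{g_a}_{L^\rho}\le\norm{\gamma_a}_{L^\rho}\qquad\text{for all }a>0,\ \rho\in[1,\infty).
\end{equation}
Then for every measurable $w\colon(0,\infty)\to[0,\infty)$ and every $r\in[1,\infty)$,
\begin{equation}\label{e:mix}
\Bigl\lVert\int_0^\infty g_a\,w(a)\,da\Bigr\rVert_{L^r}\le81\,\Bigl\lVert\int_0^\infty\gamma_a\,w(a)\,da\Bigr\rVert_{L^r}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{p:scrW}]
For $p<2$, apply Lemma~\ref{l:interp} to the measure $(t-\e)^{\alpha-1}\,dt$ on $(\e,1+\e)$. For $p\ge2$ and $\tau>0$, put $a=1/(2\pi\tau)$. Then $\gamma_a=(4\pi\tau)^d\varPhi_\tau^2$, and we define
\[
g_a=(4\pi\tau)^d\,\frac{|u*\varPhi_\tau|^2}{[u]^2}.
\]
Lemma~\ref{l:young} with exponent $2\rho$ gives~\eqref{e:dominate}. Let $w(a)\,da$ be the image under $\tau\mapsto a$ of the measure $(4\pi\tau)^{-d}(\tau-\e)^{\alpha-1}\,d\tau$ on $(\e,1+\e)$. With $r=p/2$, inequality~\eqref{e:mix} reads $\norm{u^\e}_{\sW}^2\le81[u]^2\norm{\varPhi_\e}_{\sW}^2$.
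\end{proof}

\subsection{Mixtures of Gaussians (Lemma~\ref{l:mix})}

We group the scales into blocks, whose length depends on $d$ and $r$, and compare both sides of~\eqref{e:mix} with the same $\ell^r$ sum over blocks.

\begin{proof}[Proof of Lemma~\ref{l:mix}]
The case $r=1$ follows from Tonelli's theorem. Assume that $r>1$ and that the right side of~\eqref{e:mix} is finite. Put $n=d/2$, so that $\norm{\gamma_a}_{L^\rho}=(a\rho)^{-n/\rho}$. Normalize by setting
\[
f_a=(ar)^{n/r}g_a,\qquad h_a=(ar)^{n/r}\gamma_a,\qquad\omega(da)=(ar)^{-n/r}w(a)\,da.
\]
Then $\norm{f_a}_{L^r}\le\norm{h_a}_{L^r}=1$, and the two functions in~\eqref{e:mix} are $G=\int f_a\,\omega(da)$ and $H=\int h_a\,\omega(da)$. For $k\in\mathbb Z$ define
\[
L=\max\Bigl\{\frac rn,\sqrt{\frac{2r}n}\Bigr\},\qquad I_k=\bigl[e^{kL},e^{(k+1)L}\bigr),\qquad\omega_k=\omega(I_k).
\]
Each $\omega_k$ is finite, since otherwise $H$ would be infinite everywhere. Blocks with $\omega_k=0$ are omitted below.

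\medskip\noindent\emph{Step 1: A lower bound for $H$.}
The probability measure $h_a^r\,dx$ satisfies $\int\pi a|x|^2h_a^r\,dx=n/r$. Thus if $b=ae^{-v}$ with $0\le v\le L$, then
\begin{equation}\label{e:entropy}
\int h_a^r\ln\frac{h_b}{h_a}\,dx=-\frac nr\bigl(v-1+e^{-v}\bigr)\ge-\frac nr\min\Bigl\{v,\frac{v^2}2\Bigr\}\ge-1.
\end{equation}
For $a\in I_k$ let $m(a)=\omega([e^{kL},a])$. If $m(a)>0$, Jensen's inequality gives
\[
\frac H{h_a}\ge m(a)\exp\Bigl(\frac1{m(a)}\int_{e^{kL}}^a\ln\frac{h_b}{h_a}\,\omega(db)\Bigr).
\]
Raise this to the power $r-1$ and integrate against $h_a^r\,dx$. Jensen's inequality again, together with~\eqref{e:entropy}, shows that $\int h_aH^{r-1}\,dx\ge(m(a)/e)^{r-1}$. We integrate this against $\omega$ and use $\int_{I_k}m^{r-1}\,d\omega=\omega_k^r/r$. As $r\le e^{r-1}$, the result is
\begin{equation}\label{e:step1}
\sum_k\omega_k^r\le re^{r-1}\norm H_{L^r}^r\le e^{2(r-1)}\norm H_{L^r}^r.
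\end{equation}

\medskip\noindent\emph{Step 2: Localization of the rearrangements.}
Let $f_a^*$ be the decreasing rearrangement of $f_a$, a function on $(0,\infty)$. Set
\[
s_a=\Bigl(\frac e{ar}\Bigr)^n,\qquad\zeta=\frac{r-1}{nL},\qquad\rho_\pm=\frac r{1\pm\zeta}.
\]
The choice of $L$ ensures that $0<\zeta\le(r-1)/r$ and $n\zeta^2\le(r-1)/2$. In particular $1\le\rho_+<r<\rho_-<\infty$. From~\eqref{e:dominate} and $\ln(1\pm\zeta)\le\pm\zeta$ we get
\[
\norm{f_a}_{L^{\rho_\pm}}^r\le(ar)^{\mp n\zeta}(1\pm\zeta)^{n(1\pm\zeta)}\le e^{n\zeta^2}s_a^{\pm\zeta}.
\]
For $s>0$, H\"older's inequality therefore gives
\[
\int_0^s(f_a^*)^r\le s^\zeta\norm{f_a}_{L^{\rho_-}}^r\le e^{n\zeta^2}(s/s_a)^\zeta.
\]
Since $f_a^*(s)\le s^{-1/\rho_+}\norm{f_a}_{L^{\rho_+}}$, we also have
\[
\int_s^\infty(f_a^*)^r\le f_a^*(s)^{r-\rho_+}\norm{f_a}_{L^{\rho_+}}^{\rho_+}\le s^{-\zeta}\norm{f_a}_{L^{\rho_+}}^r\le e^{n\zeta^2}(s_a/s)^\zeta.
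\]
So the measure $f_a^*(s)^r\,ds$, whose total mass is at most $1$, gives mass at most $2e^{n\zeta^2}e^{-\zeta T}$ to the set $\{|\ln(s/s_a)|>T\}$. Define
\[
K_a(s)=\exp\Bigl(-\frac{|\ln(s/s_a)|}{2nL}\Bigr).
\]
Then $K_a(s)^{1-r}=e^{\zeta|\ln(s/s_a)|/2}$, and hence
\begin{equation}\label{e:step2}
\int_0^\infty(f_a^*)^rK_a^{1-r}\,ds\le1+\int_0^\infty\zeta e^{n\zeta^2}e^{-\zeta T/2}\,dT=1+2e^{n\zeta^2}\le3e^{(r-1)/2}.
\end{equation}

\medskip\noindent\emph{Step 3: An upper bound for $G$.}
For $\phi\ge0$ the Hardy--Littlewood inequality gives $\int f_a\phi\le\int f_a^*\phi^*$. By duality,
\[
\norm G_{L^r(\R^d)}\le\Bigl\lVert\int f_a^*\,\omega(da)\Bigr\rVert_{L^r(0,\infty)}.
\]
The map $a\mapsto\ln s_a$ sends the blocks $I_k$ to intervals of length $nL$ that partition $\R$. Thus, for every $s>0$,
\[
\sum_k\frac1{\omega_k}\int_{I_k}K_a(s)\,\omega(da)\le1+2\sum_{j\ge0}e^{-j/2}<6.1.
\]
H\"older's inequality in the variable $a$ now implies
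\[
\Bigl(\int f_a^*(s)\,\omega(da)\Bigr)^r\le6.1^{r-1}\sum_k\omega_k^{r-1}\int_{I_k}f_a^*(s)^rK_a(s)^{1-r}\,\omega(da).
\]
Integrating in $s$ and using~\eqref{e:step2} and then~\eqref{e:step1}, we conclude that
\[
\norm G_{L^r}^r\le3\bigl(6.1e^{1/2}\bigr)^{r-1}\sum_k\omega_k^r\le3\bigl(6.1e^{5/2}\bigr)^{r-1}\norm H_{L^r}^r\le81^r\norm H_{L^r}^r.\qedhere
\]
\end{proof}

\section{Second moments of the radial discrepancy (Proposition~\ref{p:chaos}).}\label{s:chaos}

As in~\cite{YC,Sri}, symmetrization leads to a Rademacher chaos of order two. We give a direct argument, which covers all of $\mathcal R$ and yields a numerical constant. From now on $\sigma_1,\sigma_2,\dots$ are independent uniform signs, independent of the sample.

\begin{proof}[Proof of Proposition~\ref{p:chaos}]
The case $N=1$ is trivial, so let $N\ge2$. Since $[\,\cdot\,]$ is a norm, the symmetrization inequality gives
\begin{equation}\label{e:symm}
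\E\bigl([\mu_N-\mu]^2\bigr)\le\frac4{N^2}\E\bigl([\nu]^2\bigr),\qquad\nu=\sum_{i=1}^N\sigma_i\delta_{X_i}.
\end{equation}
Condition on the sample. List the $M=\binom N2$ pairs $\{i_l,j_l\}$ in order of nondecreasing distance $|X_{i_l}-X_{j_l}|$, and let $T_m=\sum_{l\le m}\sigma_{i_l}\sigma_{j_l}$.

Take $f\in\mathcal R$ with $\norm f_{L^2}\le1$. Then $0\le f*f\le1$. Moreover $f*f$ is a nonincreasing function of $|x|$, because $f$ is a mixture of indicators of centered balls and the overlap of two balls decreases as their centers separate. The numbers $k_l=f*f(X_{i_l}-X_{j_l})$ thus satisfy $1\ge k_1\ge\dots\ge k_M\ge0$. Setting $k_{M+1}=0$ and summing by parts, we get
\[
\norm{\nu*f}_{L^2}^2\le N+2\sum_{l=1}^Mk_l\sigma_{i_l}\sigma_{j_l}=N+2\sum_{m=1}^M(k_m-k_{m+1})T_m.
\]
It follows that $[\nu]^2\le N+2\max_m|T_m|$.

Bonami's inequality~\cite{Bon} states that a polynomial $Q$ of degree two in the signs satisfies $(\E Q^4)^{1/4}\le3(\E Q^2)^{1/2}$. So an increment of $T$ over an interval of length $h$ has $L^4$ norm at most $3\sqrt h$. This remains true if we set $T_m=T_M$ for $m>M$. Choose $J$ with $2^{J-1}\le M<2^J$, so that $2^J\le N^2$. By binary expansion, every interval $(0,m]$ with $m\le M$ is a disjoint union of at most one interval from each of the families
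\[
\bigl\{(i2^{j+1},\,i2^{j+1}+2^j]:0\le i<2^{J-j-1}\bigr\},\qquad0\le j<J.
\]
Bounding the largest increment in each family by the $\ell^4$ norm of its increments gives
\[
\E\max_m|T_m|\le\sum_{j=0}^{J-1}2^{(J-j-1)/4}\cdot3\cdot2^{j/2}\le\frac{3\cdot2^{-1/4}}{2^{1/4}-1}\,2^{J/2}\le\frac{27}2N.
\]
Hence $\E([\nu]^2)\le28N$, and~\eqref{e:symm} finishes the proof.
\end{proof}

\section{Matching lower bounds (Theorem~\ref{t:sharp}).}\label{s:lower}

Both terms in~\eqref{e:upper} are attained by measures made of widely separated atoms. Many atoms produce $N^{-1/q}$, and two atoms produce the Gaussian term.

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
Write $D=\norm{\varPhi_\e}_{\W}$ and $Z=\norm{\mu_N^\e-\mu^\e}_{\W}/D$. Integrating the tail bound of Theorem~\ref{t:upper} gives $(\E Z^r)^{1/r}\le110N^{-\beta}+C\sqrt{r/N}$. Since $Z\le2$ and $N^{-\beta}\le N^{-1/q}+\sqrt{r/N}$, the upper bound in~\eqref{e:twosided} follows.

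For the lower bounds we use that, for every $c\in\R^k$,
\begin{equation}\label{e:separate}
\lim_{R\to\infty}\Bigl\lVert\sum_{j=1}^kc_j\delta_{jRe_1}*\varPhi_\e\Bigr\rVert_{\W}=D\,|c|_{\ell^p}.
\end{equation}
To see this, approximate the function $F$ of~\eqref{e:bochner} in $L^p(\R^d;E)$ by a compactly supported function, whose translates have disjoint supports for large $R$.

Let $\mu$ be uniform on the points $jRe_1$, $1\le j\le k$. Let $v=(1/k,\dots,1/k)$, and let $\hat v$ be the vector of empirical frequencies of these points. The law of $\hat v$ has finite support and does not depend on $R$. By~\eqref{e:separate}, $Z\to|\hat v-v|_{\ell^p}$ as $R\to\infty$, uniformly over the possible values of $\hat v$.

The vector $\hat v$ has at most $N$ nonzero entries, and they sum to $1$. By H\"older's inequality $|\hat v|_{\ell^p}\ge N^{-1/q}$, and so $|\hat v-v|_{\ell^p}\ge N^{-1/q}-k^{-1/q}$. Taking first $k$ and then $R$ large gives the measures of Remark~\ref{r:false}, and shows that
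\begin{equation}\label{e:many}
\sup_\mu(\E Z^r)^{1/r}\ge N^{-1/q}.
\end{equation}

Next take $k=2$. Then $|\hat v-v|_{\ell^p}$ has the law of $2^{1/p}|\Sigma_N|/(2N)$, where $\Sigma_N=\sigma_1+\dots+\sigma_N$. We recall the standard lower bound for the moments of $\Sigma_N$. Let $m=\min\{\lceil r\rceil,N\}\le2r$, and split the signs into $m$ groups of size at least $N/(2m)$, with sums $S_1,\dots,S_m$. Comparing second and fourth moments gives $\E|S_j|\ge\sqrt{N/(6m)}$. The sum $\Sigma_N$ has the law of $\sum_j\sigma_j'|S_j|$, with new independent signs $\sigma_j'$. Restricting to the event that all $\sigma_j'$ equal $1$, we find
\[
(\E|\Sigma_N|^r)^{1/r}\ge2^{-m/r}\sum_{j=1}^m\E|S_j|\ge\frac{\sqrt{mN}}{10}.
\]
Hence $\sup_\mu(\E Z^r)^{1/r}\ge\frac1{20}\min\{1,\sqrt{r/N}\}$. Together with~\eqref{e:many}, this proves~(1).

For~(2), fix a small $x>0$. Apply the hypothesis with $k=2$ and $\lambda=x\sqrt N$, and let $R\to\infty$. This gives
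\[
\P\Bigl(\frac{2^{1/p}|\Sigma_N|}{2N}>\frac A{N^\beta}+bx\Bigr)\le e^{-2Nx^2}.
\]
By Cram\'er's theorem, $N^{-1}\ln\P(\Sigma_N/(2N)>y)\to-I(y)$ for $0<y<1/2$, where
\[
I(y)=\bigl(\tfrac12+y\bigr)\ln(1+2y)+\bigl(\tfrac12-y\bigr)\ln(1-2y)=2y^2+O(y^4).
\]
Thus for each $b'>b$ and all small $x$ we have $I(2^{-1/p}b'x)\ge2x^2$. Letting $x\to0$ gives $b'\ge2^{1/p}$, and therefore $b\ge2^{1/p}$.
\end{proof}

\section{The amount of regularization (Theorem~\ref{t:reg}).}\label{s:reg}

The proof uses once more that the order of the numbers $\varPhi_t(x-X_i)$ does not depend on $t$. This lets us treat both norms together, without dimensional constants.

\begin{proof}[Proof of Theorem~\ref{t:reg}]
Each of the two norms is the norm of $(x,t)\mapsto u*\varPhi_{t+\e}(x)$ in a space $L^p(\Omega;\mathcal H)$, where $\mathcal H$ is a Hilbert space with norm $|\cdot|$. For $\cW$ we take $\mathcal H=\R$ and $\Omega=\R^d\times(0,1)$, with the measure $t^{\alpha p/2-1}\,dx\,dt$. For $\sW$ we take $\mathcal H=L^2(t^{\alpha-1}dt)$ and $\Omega=\R^d$. Set
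\[
V_i=\frac{\varPhi_{t+\e}(x-X_i)}N,\qquad
\Delta=\bigl(\E\norm{\mu_N^\e-\mu^\e}_{\W}^p\bigr)^{1/p},\qquad
\kappa=\norm{\mu^\e}_{\W},\qquad\eta=\frac D{N^{1/q}}.
\]
Each $V_i$ has norm $D/N$ in $L^p(\Omega;\mathcal H)$. Also $\kappa\le D$ and $\Delta\le2D$. Symmetrization and Khintchine's inequality in $\mathcal H$ give
\begin{equation}\label{e:khin}
\Delta\le2\sqrt p\,\Bigl(\E\int_\Omega\Bigl(\sum_i|V_i|^2\Bigr)^{p/2}\Bigr)^{1/p}.
\end{equation}

At a fixed point of $\Omega$, let $A=|\sum_iV_i|$ and $B=(\sum_i|V_i|^p)^{1/p}$. Label the samples by increasing distance from $x$. Then $V_1\ge V_2\ge\dots\ge0$ for every $t$, so $|V_i|\le A/i$. Let $m=\lfloor(A/B)^q\rfloor$. Using H\"older's inequality for the indices $i\le m$ and the last bound for $i>m$, we get
\[
\sum_i|V_i|^2\le(A/B)^{q(1-2/p)}B^2+\frac{2A^2}{m+1}\le3A^{2-q}B^q.
\]
Now $\E\int_\Omega A^p\le(\Delta+\kappa)^p$ and $\E\int_\Omega B^p=\eta^p$. So~\eqref{e:khin} and H\"older's inequality imply
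\[
\Delta\le2\sqrt{3p}\,(\Delta+\kappa)^{1-q/2}\eta^{q/2}\le\sqrt{24p}\,\max\{\Delta,\kappa\}^{1-q/2}\eta^{q/2}.
\]
If $\Delta\le\kappa$ this gives $\Delta\le5\sqrt p\,\kappa^{1-q/2}\eta^{q/2}$. Otherwise it gives $\Delta\le(24p)^{1/q}\eta\le24p\eta$. This proves the upper bound in~\eqref{e:reg}.

For the lower bound let $\xi_i=V_i-\E V_i$, whose norm in $L^p(\Omega;\mathcal H)$ is at least $(D-\kappa)/N$. The $\xi_i$ are independent and centered, and $p\ge2$. Therefore
\begin{align*}
(2\Delta)^p&\ge\E\int_\Omega\Bigl|\sum_i\sigma_i\xi_i\Bigr|^p\ge\E\int_\Omega\Bigl(\sum_i|\xi_i|^2\Bigr)^{p/2}\\
&\ge\sum_i\E\int_\Omega|\xi_i|^p\ge N^{1-p}(D-\kappa)^p.
\end{align*}

Finally, suppose $\mu\in\W$. Convolution with $\varPhi_\e$ is a contractive approximate identity on $L^p(\R^d;E)$. Hence $\kappa\le\norm\mu_{\W}$, and $\mu^{\e_N}\to\mu$ in $\W$. The left side of~\eqref{e:iff} is thus equivalent to $\Delta\to0$. Since $\kappa$ is bounded, \eqref{e:reg} shows that $\Delta\to0$ if and only if $\eta\to0$.
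\end{proof}

\begin{remark}\label{r:regsharp}
Let $p\ge2$, $0<\rho\le1$ and $k=\lfloor\rho^{-q}\rfloor+1$. By~\eqref{e:separate}, the measures with $k$ atoms from Section~\ref{s:lower} satisfy $\norm{\mu^\e}_{\W}\le\rho D$ when $R$ is large. Each coordinate of $\hat v$ has variance at least $1/(2kN)$, so
\[
\lim_{R\to\infty}\bigl(\E\norm{\mu_N^\e-\mu^\e}_{\W}^p\bigr)^{1/p}\ge\frac{k^{1/p}D}{\sqrt{2kN}}\ge\frac{D^{q/2}(\rho D)^{1-q/2}}{2\sqrt N}.
\]
The exponents in the last term of~\eqref{e:reg} therefore cannot be improved.
\end{remark}

\end{document}
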